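# Minimum norm interpolation in the $\ell_1(\mathbb N)$ space beyond $c_0$, and Schinzel's reduced length problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum norm interpolation in $\ell_1(\mathbb N)$ when the interpolation functionals are bounded linear recurrence sequences, not necessarily tending to zero, and all data are real algebraic numbers. The dual problem need not be a finite linear program, and the infimum need not be attained. We prove that the infimum is nevertheless algebraic. For recurrences without repeated characteristic roots, computing it exactly and deciding whether it is attained are each shown to be Turing equivalent to the Positivity Problem for such recurrences. The equivalence holds already for a special case considered by Schinzel, the reduced length of a squarefree integer polynomial. We also obtain an unconditional algorithm for the reduced length of an integer polynomial that is squarefree of degree at most 8, or irreducible of degree at most 11, or the minimal polynomial of a Salem number.

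*Keywords:* Minimum norm interpolation; duality; reduced length; linear recurrence sequence; Positivity Problem.

Mathematics Subject Classification 2020: 41A05, 46B45, 11B37, 11C08, 90C34

## 1. Introduction

Cheng and Xu [5] solved the problem of minimizing $\|\mathbf x\|_1$ over $\mathbf x\in\ell_1(\mathbb N)$ subject to finitely many conditions $\langle\mathbf a_j,\mathbf x\rangle=y_j$, where the $\mathbf a_j$ belong to $c_0$. Under that hypothesis a minimizer exists, every minimizer is sparse, and the dual problem is a finite linear program. Their approach has been developed further in [4, 21]. The hypothesis excludes some of the most familiar functionals on $\ell_1$, such as the sum of the components and the values of the Fourier transform. It is natural to ask whether the problem can still be solved exactly, in finitely many steps, when these are admitted.

This question has a history in two other subjects. In $\ell_1$ optimal control [6], functionals that do not decay come from interpolation points on the unit circle [20]. In number theory, they appear in the *reduced length* of a real polynomial $P$,
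$$l(P):=\inf\{L(PG):G\in\mathbb R[z]\text{ monic}\},$$
where $L$ is the sum of the absolute values of the coefficients. This quantity originates in the work of Dubickas [7] on fractional parts of powers of algebraic numbers. Schinzel [15–17] studied the problem of computing it. He solved that problem when $P$ has no zero on the unit circle, when all zeros lie in the closed unit disc, and when there is just one zero on the circle and the zeros outside it are real and of one sign [15]. A second paper [16] is devoted to cubic polynomials.

We relate these questions to the *Positivity Problem*, which asks whether all terms of a given integer linear recurrence sequence are nonnegative. Such a sequence is *simple* if it satisfies a recurrence without repeated characteristic roots. The Positivity Problem is decidable up to order 5 [12], and for simple sequences up to order 9 [13]. To our knowledge its decidability is open in general, even for simple sequences.

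Our results concern bounded linear recurrence sequences $\mathbf a_j$ and real algebraic data. They are as follows.

1. The infimum equals the value of a finite semialgebraic program, and is an algebraic number. In particular, $l(P)$ is algebraic for every integer polynomial $P$ (Theorem 3.1).
2. If the sequences are simple, or if no characteristic root is a root of unity, the dual problem has an algebraic solution (Theorem 4.3).
3. For simple sequences, computing the infimum and deciding whether it is attained are each equivalent to the simple Positivity Problem. The same is true of computing $l(P)$, and of deciding whether it is attained, for squarefree integer polynomials (Theorem 6.3). An algorithm for all integer polynomials would decide the full Positivity Problem. One zero on the circle, at $z=1$, suffices for these lower bounds (Theorem 6.2).
4. Under a condition on the multiplicative relations among the roots, the infimum can be computed unconditionally (Theorem 5.5). This gives $l(P)$ for squarefree integer polynomials of degree at most 8, for irreducible ones of degree at most 11, and for minimal polynomials of Salem numbers (Corollary 5.6).

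The third result is the main one. It does not say whether Schinzel's problem has an algorithmic solution. It identifies that question, for squarefree polynomials, with a long-standing question about recurrences. For polynomials with repeated zeros we prove only one direction of the equivalence.

Several ideas are borrowed. The combination of Kronecker's theorem, real algebraic geometry and Diophantine lower bounds follows Ouaknine and Worrell [13, 14], and Lemma 5.4 adapts their argument in [13]. The proof of Proposition 4.2 is a form of facial reduction [3]. A search for algebraic separating hyperplanes was used in [9] for a reachability problem, under a spectral hypothesis that excludes irrational rotations.

The paper is arranged as follows. Section 2 formulates the problem and its dual, and Sec. 3 reduces them to a finite program. Algebraic dual solutions are obtained in Sec. 4 and used in Sec. 5 to solve the interpolation problem. In Sec. 6 we encode the Positivity Problem in a reduced length. An example is worked out in Sec. 7.

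## 2. The $\ell_1$ Interpolation Problem with Recurrent Rows

This section fixes the setting, records the duality relations, and identifies the reduced length as a minimum norm.

Let $\mathbb N:=\{1,2,\dots\}$, and let $\mathbb A$ be the field of real algebraic numbers. To *compute* such a number means to find its minimal polynomial and an isolating interval. A *recurrence sequence* is a sequence in $\mathbb A^n$ of the form
$$F^k=\sum_\lambda \mathbf q_\lambda(k)\lambda^k,\qquad k\in\mathbb N. \tag{2.1}$$
Here $\lambda$ runs over a finite set of nonzero complex algebraic numbers, called the *nodes*, and the $\mathbf q_\lambda$ are nonzero polynomials with algebraic vector coefficients. The formula also defines $F^0$.

The sequence is *simple* if every $\mathbf q_\lambda$ is constant. It is bounded exactly when all nodes satisfy $|\lambda|\le1$ and $\mathbf q_\lambda$ is constant whenever $|\lambda|=1$. It is *nondegenerate* if no quotient of two distinct nodes is a root of unity. Splitting $\mathbb N$ into residue classes modulo a common multiple of the orders of such quotients decomposes any recurrence sequence into nondegenerate ones, some of which may be zero.

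Let $\mathbf a_1,\dots,\mathbf a_m$ be linearly independent bounded scalar recurrence sequences. Let $\mathbf A$ be the matrix with these rows, and $A^k$ its $k$th column. For nonzero $\mathbf y\in\mathbb A^m$ we consider
$$v:=\inf\{\|\mathbf x\|_1:\mathbf x\in\ell_1,\ \mathbf A\mathbf x=\mathbf y\}, \tag{2.2}$$
with real scalars. Put
$$\Delta:=\{\mathbf c\in\mathbb R^m:|\mathbf c\cdot A^k|\le1\text{ for all }k\in\mathbb N\}.$$
The following facts are standard.

**Proposition 2.1.** *We have*
$$v=\max\{\mathbf c\cdot\mathbf y:\mathbf c\in\Delta\}. \tag{2.3}$$
*If $\mathbf c$ attains this maximum, a solution of $\mathbf A\mathbf x=\mathbf y$ is a minimizer if and only if*
$$\mathbf c\cdot A^k=\operatorname{sign}(x_k)\quad\text{whenever }x_k\ne0. \tag{2.4}$$
*If a minimizer exists, there is one with at most $m$ nonzero components.*

**Proof.** As a function of $\mathbf y\in\mathbb R^m$, the infimum (2.2) is a norm, and its dual norm is $\sup_k|\mathbf c\cdot A^k|$. This gives (2.3). Condition (2.4) is the case of equality in $v=\sum_kx_k\,\mathbf c\cdot A^k\le\|\mathbf x\|_1$.

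Let $\mathbf x$ be a minimizer, and let $U$ be the span of the vectors $\mathbf g_k:=\operatorname{sign}(x_k)A^k$ with $x_k\neq0$. If $\mathbf y$ were not a finite nonnegative combination of them, separation would give a nonzero $\mathbf e\in U$ with $\mathbf e\cdot\mathbf g_k\ge0\ge\mathbf e\cdot\mathbf y$ for all these $k$. Since $\mathbf y=\sum|x_k|\mathbf g_k$, this would force $\mathbf e\perp U$, a contradiction. By Carathéodory's theorem, $m$ of the $\mathbf g_k$ suffice, and the resulting vector satisfies (2.4). □

Since $l(aP)=|a|\,l(P)$, it is enough to describe the reduced length of a monic $P\in\mathbb A[z]$. Write $P^*(z):=z^{\deg P}P(1/z)$. The real solutions of the recurrence with characteristic polynomial $P^*$ are spanned by the real and imaginary parts of the sequences $k^i\alpha^{-k}$, where $\alpha\neq0$ is a zero of $P$ of multiplicity greater than $i$. From these choose a basis of all solutions, forming the rows of a matrix $\mathbf A'$, and a basis of the bounded solutions, forming the rows of $\mathbf A$. Let $\mathbf y'$ and $\mathbf y$ be the negatives of the respective columns of index $0$.

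**Proposition 2.2.** *If all zeros of the monic polynomial $P$ lie in the open unit disc, then $l(P)=1$. Otherwise $l(P)=1+v$, where $v$ is given by (2.2) for the data just defined. Moreover, for finitely supported $\mathbf x$, the polynomial $1+\sum x_kz^k$ is the reversal of some $PG$ with $G$ monic if and only if $\mathbf A'\mathbf x=\mathbf y'$.*

**Proof.** The reversals in question are the multiples $f$ of $P^*$ with $f(0)=1$. The equation $\mathbf A'\mathbf x=\mathbf y'$ says that $1+\sum x_kz^k$ vanishes at the zeros of $P^*$ to the required orders. This proves the last assertion.

Identify $\mathbf x$ with $\sum x_kz^k$. Then $l(P)-1$ is the distance in $\ell_1$ from $P^*-1$ to $\mathscr M:=zP^*\mathbb R[z]$. The annihilator of $\mathscr M$ in $\ell_\infty$ consists of the bounded solutions of the recurrence. By the Hahn–Banach theorem, the closure of $\mathscr M$ is $\ker\mathbf A$, or all of $\ell_1$ if there is no nonzero bounded solution. Since $\mathbf A(P^*-1)=\mathbf y$, the result follows. □

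The nodes of $\mathbf A$ are the numbers $1/\alpha$ with $P(\alpha)=0$ and $|\alpha|\ge1$. If $P$ is squarefree, the rows of $\mathbf A$ and $\mathbf A'$ are simple.

## 3. A Finite Extremal Problem

We now show that finitely many columns, together with the limit points of the columns, determine $v$.

A *semialgebraic* set will always be one defined by polynomials with coefficients in $\mathbb A$. We use the Tarski–Seidenberg theorem [2, 18] in its effective form. First-order statements about such sets are decidable, sets defined from them by first-order formulas are semialgebraic and computable, and a nonempty semialgebraic set contains an algebraic point.

For a list $\gamma=(\gamma_1,\dots,\gamma_s)$ of algebraic numbers on the unit circle $\mathbb T$, write $\gamma^k:=(\gamma_1^k,\dots,\gamma_s^k)$ and
$$\mathscr L:=\Big\{\mathbf n\in\mathbb Z^s:\prod_j\gamma_j^{n_j}=1\Big\},\qquad \Gamma:=\Big\{z\in\mathbb T^s:\prod_jz_j^{n_j}=1\text{ for all }\mathbf n\in\mathscr L\Big\}.$$
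By Kronecker's theorem, every tail of $(\gamma^k)$ is dense in $\Gamma$. A basis of $\mathscr L$ can be computed [11], so $\Gamma$ is a computable semialgebraic set. If $s=0$, it is a point.

Let $\gamma$ list the nodes of $\mathbf A$ on $\mathbb T$ with nonnegative imaginary part. Then
$$A^k=\Phi(\gamma^k)+O(\rho^k),\qquad \Phi(z):=\sum_j\operatorname{Re}(z_j\mathbf b_j), \tag{3.1}$$
where the vectors $\mathbf b_j$ are algebraic, and both $\rho\in(0,1)$ and the implied constant are computable. Choose $N_0$ so that the first $N_0$ columns span $\mathbb R^m$. For $N\ge N_0$ define
$$\Delta_N:=\{\mathbf c:|\mathbf c\cdot A^k|\le1\text{ for }k\le N,\ \ |\mathbf c\cdot\Phi(z)|\le1\text{ for }z\in\Gamma\},$$
$$v_N:=\max\{\mathbf c\cdot\mathbf y:\mathbf c\in\Delta_N\}.$$
The set $\Delta_N$ is compact and semialgebraic, so $v_N$ is a computable algebraic number.

**Theorem 3.1.** *For bounded recurrence rows and algebraic data, $v=v_N$ for all sufficiently large $N$. Hence $v$ is algebraic, and so is $l(P)$ for every $P\in\mathbb A[z]$. Furthermore, given $t\in\mathbb A$, one can decide whether $v\le t$.*

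**Proof.** By (3.1), the closure of $\{\pm A^k:k\in\mathbb N\}$ is the compact set
$$\mathscr K:=\{\pm A^k:k\in\mathbb N\}\cup\Phi(\Gamma)\cup(-\Phi(\Gamma)).$$
Thus $\Delta\subseteq\Delta_N$ and $v\le v_N$. By (2.3) and the bipolar theorem, $\mathbf y/v$ lies in the closed convex hull of $\mathscr K$. The convex hull of a compact subset of $\mathbb R^m$ is already closed. Hence $\mathbf y/v$ is a convex combination of finitely many points of $\mathscr K$. Once $N$ exceeds the indices of the columns that occur, we have $\mathbf c\cdot\mathbf y\le v$ on $\Delta_N$. So $v_N=v$.

Since $\Delta_N\subseteq\Delta_{N_0}$ is bounded, (3.1) gives a computable $C$ with $\Delta_N\subseteq(1+C\rho^N)\Delta$. Therefore
$$\frac{v_N}{1+C\rho^N}\le v\le v_N.$$
If $v>t$, the left member eventually exceeds $t$. If $v\le t$, the right member is eventually at most $t$, by the first paragraph. Increasing $N$ until one of these happens decides the question. □

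This proof gives no way to recognize that the sequence $v_N$ has reached its final value. That requires a dual solution which can be written down and checked.

## 4. Algebraic Solutions of the Dual Problem

For rows in $c_0$, the set $\Delta$ is a polytope and one of its vertices solves (2.3); see [5]. In our setting $\Delta$ may require infinitely many inequalities. The purpose of this section is to find a substitute for the vertex.

We need a consequence of the subspace theorem, due to Evertse [8] and to van der Poorten and Schlickewei [19]. A proof is given in the appendix of [10]; to apply it, multiply the $k$th term by $d^k$ for a suitable integer $d>1$.

**Lemma 4.1.** *Let $w$ be a nonzero, simple, nondegenerate scalar recurrence sequence whose nodes lie on $\mathbb T$. For each $\rho\in(0,1)$ we have $|w_k|\ge\rho^k$ for all sufficiently large $k$.*

**Proposition 4.2.** *Let $\mathscr C\subseteq\mathbb R^n$ be a cone defined by finitely many inequalities $\mathbf c\cdot\mathbf g\ge0$ with $\mathbf g\in\mathbb A^n$, and by finitely many families of inequalities $\mathbf c\cdot F^k\ge0$, $k\in\mathbb N$. Suppose that each $F$ is a recurrence sequence satisfying one of the following conditions:*

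*(a) $F$ is simple;*

*(b) $F$ is bounded, and for some $\mathbf c\in\mathscr C$ the sequence $\mathbf c\cdot F^k$ tends to zero along no infinite arithmetic progression.*

*Then the algebraic points of $\mathscr C$ are dense in $\mathscr C$.*

**Proof.** Let $U$ be the smallest subspace that contains $\mathscr C$ and has a basis in $\mathbb A^n$. We shall show that $\mathscr C$ has an interior point relative to $U$. This suffices, because the interior is then dense in the convex set $\mathscr C$, and algebraic points are dense in $U$.

The orthogonal projection onto $U$ has algebraic entries. Apply it to all the vectors $\mathbf g$ and $F^k$. This preserves (a), (b) and the description of $\mathscr C$ as a subset of $U$. Then split each family into nondegenerate ones, and discard those that vanish identically.

We first determine the limiting directions of a remaining family $F$. Let $\kappa$ be the largest modulus of its nodes. The nodes of modulus $\kappa$ have constant coefficients in (2.1). This is clear in case (a). In case (b) it holds because $F$ is bounded and does not tend to zero, so that $\kappa=1$. As in (3.1), we may write
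$$\kappa^{-k}F^k=\Psi(\gamma^k)+O(\rho^k),\qquad 0<\rho<1,$$
where $\gamma$ now comes from the dominant nodes divided by $\kappa$. Some coordinate of $\Psi(\gamma^k)$ satisfies the hypotheses of Lemma 4.1. Thus $|\Psi(\gamma^k)|\ge\rho^{k/2}$ for large $k$, where $|\cdot|$ is the Euclidean norm. It follows that $F^k\ne0$ for large $k$, and that
$$\frac{F^k}{|F^k|}-\frac{\Psi(\gamma^k)}{|\Psi(\gamma^k)|}\longrightarrow0.$$
By Kronecker's theorem, the set of subsequential limits of $F^k/|F^k|$ is the closure of
$$\{\Psi(z)/|\Psi(z)|:z\in\Gamma,\ \Psi(z)\ne0\}.$$
This closure is semialgebraic.

Now normalize all nonzero constraint vectors, and let $\Sigma$ be the closure of the resulting subset of the unit sphere of $U$. We have shown that $\Sigma$ is the union of a semialgebraic set and countably many algebraic points. Also
$$\mathscr C=\{\mathbf c\in U:\mathbf c\cdot\mathbf g\ge0\text{ for all }\mathbf g\in\Sigma\}.$$
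If $\Sigma$ is empty, then $\mathscr C=U$ and we are done.

Suppose that $0=\sum_{i=1}^r\theta_i\mathbf g_i$ with $r\geq1$, $\theta_i>0$ and $\mathbf g_i\in\Sigma$. These finitely many points lie in a semialgebraic subset of $\Sigma$. By the Tarski–Seidenberg theorem, there is a relation of the same form with every $\mathbf g_i$ algebraic. Each $\mathbf c\in\mathscr C$ is then orthogonal to the algebraic unit vector $\mathbf g_1\in U$. This contradicts the minimality of $U$.

Hence the compact convex hull of $\Sigma$ omits the origin. By separation, some $\mathbf c\in U$ satisfies $\min_{\mathbf g\in\Sigma}\mathbf c\cdot\mathbf g>0$. It is an interior point of $\mathscr C$ relative to $U$. □

**Theorem 4.3.** *If the rows of $\mathbf A$ are simple, or if none of their nodes is a root of unity, then the maximum in (2.3) is attained at a point of $\mathbb A^m$.*

**Proof.** By Theorem 3.1, $v$ is algebraic. Consider the cone of pairs $(\mathbf c,t)$ satisfying
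$$\mathbf c\cdot\mathbf y-vt\ge0,\qquad t\pm\mathbf c\cdot A^k\ge0\quad(k\in\mathbb N).$$
It contains $(\mathbf c^*,1)$ for any solution $\mathbf c^*$ of (2.3). For simple rows, condition (a) holds. If no node is a root of unity, then $1\pm\mathbf c^*\cdot A^k$ has Cesàro mean $1$ along every arithmetic progression, so (b) holds. By Proposition 4.2, the cone has an algebraic point with $t>0$, and $\mathbf c/t$ solves (2.3). □

## 5. Solving the $\ell_1$ Interpolation Problem

Under either hypothesis of Theorem 4.3, we can now compute $v$, provided that we can test a recurrence sequence for nonnegativity. The method is as follows.

**Step 1:** Enumerate the pairs $(N,\mathbf c)$ with $N\ge N_0$ and $\mathbf c\in\mathbb A^m$.

**Step 2:** For each pair, test whether $\mathbf c\cdot\mathbf y=v_N$ and whether both sequences $1\pm\mathbf c\cdot A^k$ are nonnegative.

**Step 3:** Output the first pair that passes these tests.

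A pair that passes satisfies $v\le v_N=\mathbf c\cdot\mathbf y\le v$, so it provides both $v$ and a dual solution. Theorems 3.1 and 4.3 ensure termination. The ineffectivity of Lemma 4.1 does no harm, since it is used only to show that the search ends.

We first carry out Step 2 with an oracle for the Positivity Problem for simple integer sequences, referred to below as *the oracle*.

**Lemma 5.1.** *With the oracle, one can decide whether a simple scalar recurrence sequence $w$ in $\mathbb A$ is nonnegative. One can also compute its zero set, as a finite union of points and arithmetic progressions.*

**Proof.** The terms lie in a real number field $K$, of degree $n$ say. After multiplying $w_k$ by $d^k$ for a suitable positive integer $d$, we may assume that they are algebraic integers. Compute $B\ge1$ such that $|\sigma w_k|\le B^k$ for all $k\in\mathbb N$ and all embeddings $\sigma$ of $K$. Taking norms shows that $|w_k|\ge B^{-(n-1)k}$ whenever $w_k\ne0$.

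Find a positive algebraic integer $\beta\in K$ with $\beta>nB^n|\sigma\beta|$ for every $\sigma\neq\mathrm{id}$. One exists because $K$ is dense in $K\otimes_{\mathbb Q}\mathbb R$ and the inequalities are homogeneous. Then $\tilde w_k:=\operatorname{Tr}(\beta^kw_k)$ is a simple integer recurrence sequence, and
$$|\tilde w_k-\beta^kw_k|<\beta^kB^{-(n-1)k}.$$
Also $\tilde w_k=0$ when $w_k=0$. Thus $\tilde w_k$ and $w_k$ have the same sign, which proves the first assertion.

For the second, split $w$ into nondegenerate sequences. Each is either identically zero or, by Lemma 4.1 applied to its normalized dominant part, has finitely many zeros. In the latter case, apply the oracle to successive tails of the simple sequence $\tilde w_k^2-1$ until a nonnegative tail is found. Then inspect the earlier terms. □

By a *simple family* we mean a finite collection of vectors in $\mathbb A^n$ together with the terms of finitely many simple recurrence sequences in $\mathbb A^n$. These sequences need not be bounded.

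**Lemma 5.2.** *With the oracle, one can decide whether a given $\mathbf y\in\mathbb A^n$ is a finite nonnegative combination of members of a simple family, and find such a combination when there is one.*

**Proof.** Compute the span $U$ of the family. If $\mathbf y\notin U$, the answer is negative. Otherwise run two searches in parallel. The first looks for the required combination. The second uses Lemma 5.1 to look for a nonzero algebraic $\mathbf e\in U$ such that $\mathbf e\cdot\mathbf y\le0$ and $\mathbf e\cdot\mathbf g\ge0$ for every member $\mathbf g$.

If no combination exists, separation gives a real vector $\mathbf e$ with these properties, and Proposition 4.2 gives an algebraic one. So one of the searches ends.

If $\mathbf e$ is found, any representation of $\mathbf y$ can use only members orthogonal to $\mathbf e$. By Lemma 5.1 these form a computable simple family. Its span is smaller than $U$, so we may finish by induction on the dimension. □

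**Theorem 5.3.** *Suppose that the rows of $\mathbf A$ are bounded and simple. With the oracle, one can compute $v$ and decide whether (2.2) has a minimizer. Likewise, for squarefree $P\in\mathbb A[z]$, one can compute $l(P)$ and decide whether it is attained.*

**Proof.** Steps 1–3 and Lemma 5.1 yield $v$ and an algebraic dual solution $\mathbf c$. By Proposition 2.1, a minimizer exists exactly when $\mathbf y$ is a finite nonnegative combination of the vectors $\varepsilon A^k$ with $\varepsilon=\pm1$ and $\mathbf c\cdot A^k=\varepsilon$. These form a simple family, computable by Lemma 5.1. Lemma 5.2 therefore applies.

For $l(P)$, use Proposition 2.2. To decide attainment, keep the same pairs $(k,\varepsilon)$, but use $\mathbf y'$ and the columns of $\mathbf A'$. In the remaining case, where all zeros of the monic polynomial $P$ lie in the open disc, the value $1$ is attained exactly when $P$ is a power of $z$. □

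We next remove the oracle for a large class of nodes. Call a list $\gamma_1,\dots,\gamma_s$ of algebraic points of $\mathbb T$ *tame* if none is a root of unity and they generate a multiplicative group of rank $1$, $s-1$ or $s$. Every list of at most three points without a root of unity is tame.

**Lemma 5.4.** *Let $w_k=q(\gamma^k)+r_k$ be a scalar recurrence sequence, where $\gamma$ is tame, all nodes of $r$ lie in the open unit disc, and*
$$q(z)=b_0+\sum_{j=1}^s\operatorname{Re}(b_jz_j)$$
*has algebraic coefficients and does not vanish identically on $\Gamma$. Then one can decide whether $w$ is nonnegative.*

**Proof.** Compute the minimum of $q$ on $\Gamma$. If it is negative, then $w$ has negative terms. If it is positive, then $w_k>0$ beyond a computable index. Suppose that it is zero, and let $Z$ be the zero set of $q$ in $\Gamma$.

Since no $\gamma_j$ is a root of unity, each $z_j$ has mean zero on every component of $\Gamma$. So $q$ has mean $b_0$ on every component. Hence $b_0>0$, and $J:=\{j\ge1:b_j\ne0\}$ is nonempty.

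We claim that some coordinate takes only finitely many values on $Z$. If the rank is $1$, then $\Gamma$ is a finite union of circles. On each, $q$ is real analytic and not identically zero, so $Z$ is finite.

Otherwise $\mathscr L=\mathbb Z\mathbf n$, possibly with $\mathbf n=0$. At a point of $Z$, the Lagrange condition gives a real $\mu$ with $\operatorname{Im}(b_jz_j)=\mu n_j$ for all $j$. If $n_j=0$ for some $j\in J$, then $z_j$ has at most two possible values. If not, $\mu$ is a zero of the polynomial
$$\prod_{\varepsilon\in\{\pm1\}^J}\Big(b_0+\sum_{j\in J}\varepsilon_j\sqrt{|b_j|^2-\mu^2n_j^2}\Big).$$
Regard $\mu$ as an indeterminate. None of the radicals lies in $\mathbb C(\mu)$, so each has trace zero over that field. Since $b_0\ne0$, no factor is zero. There are therefore finitely many possible $\mu$, and finitely many possible $z_j$ for $j\in J$. This proves the claim.

Compute such an index $j$ and the finite set $\Xi$ of values of $z_j$ on $Z$. These values are algebraic. By the Łojasiewicz inequality [2], there are positive integers $C,M$ such that
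$$Cq(z)\ge\prod_{\xi\in\Xi}|z_j-\xi|^{2M},\qquad z\in\Gamma,$$
and they can be found by search. Baker's theorem [1] gives computable $C'$ and $K$ such that $|\gamma_j^k-\xi|\ge k^{-C'}$ for $k\ge K$ and $\xi\in\Xi$. Since $r_k$ decays exponentially at a computable rate, $w_k>0$ beyond a computable index. The earlier terms can be checked directly. □

Call a circle $|z|=\kappa$ *tame for $\mathbf A$* if the following list is tame: take the numbers $\lambda/\kappa$, for the nodes $\lambda$ on the open upper half of the circle, and delete the roots of unity.

**Theorem 5.5.** *The number $v$ can be computed without an oracle in each of the following cases:*

*(a) the rows are simple, and every circle centered at $0$ is tame for $\mathbf A$;*

*(b) no node is a root of unity, and the unit circle is tame for $\mathbf A$;*

*(c) all nodes lie on the unit circle.*

**Proof.** In case (c) we have $\Delta=\Delta_{N_0}$. In the other cases it suffices to implement Step 2. In case (b), Lemma 5.4 applies directly, with $b_0=1$.

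In case (a), choose $T$ such that $(\lambda/|\lambda|)^T=1$ whenever $\lambda/|\lambda|$ is a root of unity. Consider $1\pm\mathbf c\cdot A^k$ on a residue class modulo $T$. Unless it vanishes identically there, let $\kappa$ be the largest modulus whose nodes make a nonzero total contribution, and divide by $\kappa^k$. Taking $T$th powers preserves tameness, so Lemma 5.4 applies. □

**Corollary 5.6.** *There is an algorithm that computes $l(P)$ for $P\in\mathbb Z[z]$ whenever $P$ is squarefree of degree at most 8, or irreducible of degree at most 11, or the minimal polynomial of a Salem number.*

**Proof.** Let $P$ be squarefree of degree at most 8. If each circle contains at most six nonreal zeros, case (a) applies. Otherwise all zeros lie on one circle, and (b), (c) or the first assertion of Proposition 2.2 applies.

Let $P$ be irreducible. We may assume that some, but not all, of its zeros lie on $\mathbb T$. Then no zero is a root of unity, the zeros are closed under inversion, and the degree is even. Let $\gamma_1,\dots,\gamma_s$ be the zeros on the upper half of $\mathbb T$. If $s\le3$, case (b) applies.

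In the remaining cases of the corollary, exactly two zeros $\tau^{\pm1}$ lie off $\mathbb T$. Given a relation $\prod\gamma_i^{n_i}=1$, apply an automorphism taking $\gamma_j$ to $\tau$. The other $\gamma_i$ are sent to points of $\mathbb T$, so $n_j=0$. Thus the rank is $s$, and (b) applies again. □

## 6. The Positivity Problem as an Interpolation Problem

This section proves that the oracle in Theorem 5.3 is necessary. The difficulty is that a reduced length has no free data: the polynomial determines both $\mathbf A$ and $\mathbf y$. We first analyze polynomials with one zero at $1$ and all other zeros far from the origin. We then choose those zeros so that the natural candidate for a dual solution reproduces the signs of a given sequence.

Let $H(z)=\sum_{i=0}^Dh_iz^i$ be a real polynomial with $D\geq1$, $h_0=1$ and $B^{-1}\le|h_i|\le B$ for all $i$. Set $\chi_i:=1$ if $h_i>0$ and $\chi_i:=0$ otherwise. Define
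$$M_t(z):=1-\sum_{1\le j<i\le D}h_i\chi_{i-j}t^{i-j}z^j,\qquad \frac{M_t(z)}{H(z)}=\sum_{j\ge0}\omega_jz^j. \tag{6.1}$$

**Lemma 6.1.** *Let $0<t<1/(100B^3)$, and put $Q(z):=H(tz)$, $P(z):=(z-1)Q(z)$ and $l_0:=L(Q)+Q(1)$. Then $Q$ has no zero in the closed unit disc, and the following hold.*

*(i) If $\omega_j>0$ for all $j\ge1$, then $l(P)=l_0$ and the infimum is not attained.*

*(ii) If $\omega_j<0$ for some $j\ge1$, then $l(P)<l_0$ and the infimum is attained.*

**Proof.** Put $\eta:=2Bt<1/50$. On the closed disc $|Q-1|\le\eta$, which proves the first assertion. Let
$$R(z):=Q^*(z)=\sum_{i=0}^Dh_it^iz^{D-i}.$$
Call $f=\sum f_kz^k$ *admissible* if it is a multiple of $(1-z)R$ and $f(0)=R(0)$. Then $l(P)$ is the infimum of $L(f)$ over admissible $f$, and $l_0=L(R)+R(1)$.

*Primal candidates.* The remainder of $z^{D+j}$ modulo $R$ has the form
$$R_j(z)=\sum_{i=1}^Dc_{j,i}t^{j+i}z^{D-i},$$
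where $c_{0,i}=-h_i$ and $c_{j+1,i}=c_{j,i+1}-h_ic_{j,1}$, with $c_{j,D+1}:=0$. Hence
$$|c_{j,i}|\le B(2B)^j,\qquad L(R_j)\le\eta^{j+1}. \tag{6.2}$$
For $j\ge1$ put
$$g_j:=R-\mu_j(z^{D+j}-R_j),\qquad \mu_j:=\frac{R(1)}{1-R_j(1)}\in(0,2).$$
This is a multiple of $R$ that vanishes at $1$. Since $|\mu_jc_{j,i}t^j|\le4B^2t<1/B$, its coefficients of degrees $0,\dots,D$ have the same signs as those of $R$. Its only other term is $-\mu_jz^{D+j}$. The positive multiple $f^{(j)}:=R(0)g_j/g_j(0)$ is admissible, and $L(f^{(j)})\to l_0$ as $j\to\infty$.

*A dual candidate.* Suppose that $(\xi_k)_{k\ge0}$ satisfies the recurrence with characteristic polynomial $R$, and that $|\xi_k|\le1$ for $1\le k\le D$. Since $R$ divides $z^{D+j}-zR_{j-1}$, the bound (6.2) gives
$$|\xi_{D+j}|\le\eta^j,\qquad j\ge1. \tag{6.3}$$
Let $r$ be the solution with $r_{D-i}=\chi_i$ for $0\le i<D$. By the recurrence, for $j\geq 1$ the coefficient of $z^j$ in $H(tz)\sum_{n\ge0}r_{D+n}z^n$ is $-\sum_{i>j}h_it^i\chi_{i-j}$. The constant term is $1$. Comparison with (6.1) yields
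$$r_{D+j}=t^j\omega_j. \tag{6.4}$$

Set $u:=2r-1$. For $1\le k\le D$, the number $u_k$ is the sign of the coefficient of $z^k$ in $R$. Pairing $u$ with the coefficients of $R$ gives $-R(1)$, so $|R(0)|-R(0)u_0=l_0$. Also $\sum_{k\ge0}f_ku_k=0$ for every admissible $f$. Consequently
$$L(f)-l_0=\sum_{k\ge1}(|f_k|-f_ku_k). \tag{6.5}$$

In case (i), (6.3) and (6.4) show that $|u_k|<1$ for all $k>D$. Every admissible $f$ has degree greater than $D$, so (6.5) gives $L(f)>l_0$. Together with $L(f^{(j)})\to l_0$, this proves (i).

In case (ii), let $\xi$ be the solution with $\xi_1=\dots=\xi_D=1$, and put $e:=1-\xi$. By (6.3), the numbers $-2r_k/e_k$ with $k>D$ tend to zero and are at most $2/49$. At least one is positive. Let $\theta$ be their maximum, attained at $k=D+j$, and put $u':=u+\theta e$. Then
$$u'_k=u_k\ \ (1\le k\le D),\qquad -1\le u'_k<0\ \ (k>D),\qquad u'_{D+j}=-1.$$
For every admissible $f$,
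$$\sum_{k\ge1}|f_k|\ge\sum_{k\ge1}f_ku'_k=-R(0)u'_0,$$
with equality for $f=f^{(j)}$. Thus $f^{(j)}$ attains $l(P)$. Finally, (6.5) gives $L(f^{(j)})-l_0=2|f^{(j)}_{D+j}|\,r_{D+j}<0$. □

**Theorem 6.2.** *From an integer recurrence sequence $w$ one can compute a polynomial $Q\in\mathbb Z[z]$, with no zero in the closed unit disc, such that for $P:=(z-1)Q$ the following are equivalent:*

*(a) all terms of $w$ are nonnegative;*

*(b) $l(P)=L(Q)+Q(1)$;*

*(c) the infimum defining $l(P)$ is not attained.*

*If $w$ is simple, then $P$ can be taken squarefree.*

**Proof.** Index $w$ from $0$ and replace it by $2w+1$. This preserves simplicity. All terms are now odd, and (a) says that they are all positive. Write
$$\sum_{n\ge0}w_nx^n=\frac{S_0(x)}{W_0(x)},\qquad S_0,W_0\in\mathbb Q[x],\quad W_0(0)=1,$$
with $W_0$ squarefree in the simple case. The construction has three stages.

*A generating function with numerator close to 1.* Let $1/W_0=\sum d_ix^i$. Choose a positive integer $\beta$ with $\sum_{i\ge1}|d_i|\beta^{-i}\le1/2$; then $W_0(1/\beta)\neq0$. Put $W:=(1-\beta x)W_0$ and $S:=(1-\beta x)S_0$. The $n$th Taylor coefficient of $1/W$ is $\beta^n\sum_{i\le n}d_i\beta^{-i}\ge1/2$. Define
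$$V(z):=W(z^2),\qquad \Theta(z):=1+\varepsilon zS(z^2).$$
Choose the rational number $\varepsilon\in(0,1/2)$ so small that $|\Theta-1|\le1/2$ on the closed unit disc and at the zeros of $V$. Then $\Theta$ is coprime to $zV$, and $V$ is squarefree in the simple case.

The even Taylor coefficients of $\Theta/V$ are at least $1/2$, and the odd ones are $\varepsilon w_n$. So all of them have modulus at least $\varepsilon$, and they are all positive exactly when (a) holds.

*Moving the numerator into the denominator.* We construct $E_0,Y_0\in\mathbb Q[z]$ such that
$$E_0(0)=1,\qquad 1-\Theta E_0=VY_0,\qquad |Y_0|<\varepsilon|E_0|\ \text{ for }|z|\le1. \tag{6.6}$$
By coprimality, $\Theta E_1=1-zVY_1$ for some $E_1,Y_1\in\mathbb Q[z]$. Take
$$E_0:=E_1+zVY_1\sum_{i=0}^{n-1}(1-\Theta)^i,\qquad Y_0:=zY_1(1-\Theta)^n.$$
The two identities in (6.6) hold. As $n\to\infty$, we have $Y_0\to0$ and $E_0\to1/\Theta$ uniformly on the disc. Hence the inequality holds for large $n$.

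We also need $H_0:=VE_0$ to have no vanishing coefficient up to its degree, and to be squarefree in the simple case. Fix $n'\ge\max(2\deg V,\deg E_0)$. Replacing $(E_0,Y_0)$ by $(E_0+zVZ,\ Y_0-z\Theta Z)$ preserves (6.6) for every sufficiently small polynomial $Z$ of degree at most $n'$. It adds $zV^2Z$ to $H_0$.

Each coefficient of degree $1,\dots,D$, where $D:=1+2\deg V+n'$, is then a nonconstant affine function of $Z$. Indeed, it receives a contribution through either the constant or the leading term of $V^2$.

Next, fix $Z$ of degree $n'$, and put $E':=E_0+zVZ$. This polynomial is coprime to $zV$, since $\Theta E'\equiv1$ modulo $zV$. So $E'+azV$ has a multiple zero only if $-a$ is one of the finitely many critical values of the nonconstant function $E'/(zV)$. The discriminant of $E_0+zVZ$ is therefore a nonzero polynomial in the coefficients of $Z$.

A small rational $Z$ avoiding finitely many hypersurfaces now meets both requirements. We keep the names $E_0,Y_0,H_0$ for the modified polynomials. Note that $\deg E_0>\deg V$.

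*An exact correction for $t>0$.* Fix the numbers $\chi_i$ according to the signs of the coefficients of $H_0$. For a polynomial $X$ with $\deg X<\deg V$, put $E:=E_0+zX$ and $H:=VE$. Form $M_t$ from $H$ and the fixed $\chi_i$ by (6.1). The condition
$$V\ \text{ divides }\ M_t-\Theta E \tag{6.7}$$
is a square linear system for the coefficients of $X$, with entries in $\mathbb Q[t]$. At $t=0$ it says that $V$ divides $z\Theta X$, whose only solution is $X=0$. Thus for small rational $t>0$ the system has a unique rational solution, and this solution tends to $0$ with $t$.

Put $Y:=(M_t-\Theta E)/V$. As $t\to0$, we have $E\to E_0$, $H\to H_0$ and $Y\to Y_0$, all with bounded degrees. For sufficiently small rational $t>0$, the following therefore hold:

- the coefficients of $H$ have the same signs as those of $H_0$;
- $H$ is squarefree in the simple case;
- $t<1/(100B^3)$ for some $B$ with $B^{-1}\le|h_i|\le B$ for all $i$;
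- $|Y|<\varepsilon|E|$ on the closed unit disc.

These conditions, like those of the second stage, are decidable. All choices can thus be made by search.

Now
$$\frac{M_t}{H}-\frac{\Theta}{V}=\frac YE.$$
By Cauchy's estimate, every Taylor coefficient of the right side has modulus less than $\varepsilon$. Hence each $\omega_j$ is nonzero and has the sign of the $j$th coefficient of $\Theta/V$. Lemma 6.1 gives the equivalence of (a), (b) and (c) for $Q(z)=H(tz)$. Multiplying by a positive integer to clear denominators completes the proof. □

In particular, an algorithm computing $l(P)$ for all integer polynomials would decide the Positivity Problem. Applied to $w_k^2-1$, it would also decide the Skolem Problem, which asks whether an integer recurrence sequence has a zero term. For squarefree polynomials we obtain an exact equivalence.

**Theorem 6.3.** *Each of the following problems can be solved by an algorithm with an oracle for any other:*

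*(1) deciding whether a simple integer recurrence sequence is nonnegative;*

*(2) computing $l(P)$ for a squarefree $P\in\mathbb Z[z]$;*

*(3) deciding whether $l(P)$ is attained, for a squarefree $P\in\mathbb Z[z]$;*

*(4) computing the infimum (2.2), for bounded simple recurrence rows and algebraic data;*

*(5) deciding whether (2.2) has a minimizer, for such rows and data.*

**Proof.** Theorem 5.3 reduces (2)–(5) to (1). Theorem 6.2 reduces (1) to (2) and to (3), and Proposition 2.2 reduces (2) to (4).

For the polynomials in Theorem 6.2, every solution of the recurrence is bounded, so we may take $\mathbf A'=\mathbf A$. By Propositions 2.1 and 2.2, $l(P)$ is then attained exactly when (2.2) has a minimizer. This reduces (1) to (5). □

**Remark 6.4.** In the interpolation problems produced by Theorem 6.2, one row is $(1,1,1,\dots)$ and all the others belong to $c_0$. Thus the full difficulty appears when a single condition, prescribing $\sum_kx_k$, is added to a problem of the kind solved in [5].

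## 7. Example

We close with a quartic for which the limit points of the columns are essential. Let
$$P(z):=(z-20)(z-30)(2z^2-z+2).$$
The nodes are $1/20$, $1/30$, $\gamma$ and $\bar\gamma$, where $\gamma=(1+i\sqrt{15})/4$. Since $\gamma$ is not an algebraic integer, it is not a root of unity, and $\Gamma=\mathbb T$. By Proposition 2.2, $l(P)=2(1+v)$.

Put $R(z):=1-50z+600z^2$, so that $|R(\gamma)|^2=391\cdot886=346426$. A dual sequence has the form
$$u_k=p_k+r_k,\qquad p_k=\operatorname{Re}(b\gamma^k),$$
where $r$ is a combination of $20^{-k}$ and $30^{-k}$. The dual objective is $-u_0$. Feasibility implies $|u_1|\le1$, $|u_2|\le1$ and $|b|\le1$. Therefore
$$-u_0=-50u_1+600u_2-\operatorname{Re}(bR(\gamma))\le650+\sqrt{346426}.$$
Equality holds for $u_1=-1$, $u_2=1$ and $b=-\overline{R(\gamma)}/|R(\gamma)|$. It remains to check that this choice is feasible, which is Step 2 of Sec. 5.

We have
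$$\operatorname{Im}\big(\overline{R(\gamma)}\gamma^k\big)=\frac{\sqrt{15}}4\,2^{1-k}n_k,$$
where $n_2=-99$, $n_3=2297$ and $n_{k+1}=n_k-4n_{k-1}$. These integers are all odd. It follows that
$$1-|p_k|\ge\frac{1-p_k^2}2>\frac{4^{-k}n_k^2}{2\cdot10^5}.$$
With $x:=(2/3)^{k-2}$, we also have
$$r_k=20^{2-k}\Big((3-2x)r_2-\frac{1-x}{10}\,r_1\Big).$$
Since $|r_1|,|r_2|\le2$, this gives $|r_k|\le7\cdot20^{2-k}$ for $k\ge2$. Hence $|u_k|<1$ whenever $5^kn_k^2\ge5.6\cdot10^8$.

For $k\ge13$ this inequality holds because $n_k\ne0$. For $3\le k\le12$, the values of $n_k$ are
$$2297,\ 2693,\ -6495,\ -17267,\ 8713,\ 77781,\ 42929,\ -268195,\ -439911,\ 632869,$$
and it holds because $5^3\cdot2297^2>6.5\cdot10^8$. Thus $|u_k|<1$ for all $k\ge3$, and
$$l(P)=1302+2\sqrt{346426}\approx2479.16.$$

By (2.4), a minimizer would be supported on $\{1,2\}$. It would give a nonzero polynomial of degree at most two with four zeros, so none exists. The value of $l(P)$ is algebraic, as Theorem 3.1 requires, but it does not lie in the splitting field $\mathbb Q(\sqrt{-15})$ of $P$.
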